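# STEEPEST ASCENT NEAR A SADDLE POINT: HOW MANY DERIVATIVES ARE NEEDED

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wolfe conjectured that steepest ascent with exact line search almost never converges to a nondegenerate saddle point. For every $k\ge2$ and $n\ge 2k+3$ this fails for a $C^k$ function of $n$ variables, even when only sequences confined to an arbitrarily small neighborhood of the saddle are counted. For sequences confined to a small enough neighborhood, the conjecture holds when the function is $C^{2n}$.

Wolfe showed that steepest ascent on an indefinite quadratic form can approach the stationary point only from a proper subspace [1, Theorem 4]. In [2] he gave a cubic on which it approaches a saddle from a whole strip. He traced the failure to the singular Hessian, which makes the quadratic approximation a poor guide. He then conjectured that the method almost never converges to a stationary point whose Hessian is nonsingular and has a positive eigenvalue.

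Read globally, the conjecture can be defeated by a long jump. Muşat and Boumal [4, Remark 6], studying constant steps, join an indefinite form near the origin to a multiple of $|z|^2$ far from it. On their function an exact search also carries an open set of distant points straight onto the saddle. But the Hessian at the saddle has no bearing on such a step. The question raised by Wolfe's reasoning is a local one: once the quadratic approximation is nonsingular and accurate, does the method behave as it does on the quadratic?

I will show that no fixed number of derivatives ensures this in all dimensions. The number required grows linearly with the number of variables.

The steepest ascent successor of $z\in\mathbb R^n$ is $z+t\nabla f(z)$, where $t>0$ gives the first stationary value of $f$ on the ray, as in Curry [3]. A stationary point is its own successor. Put the stationary point under study at the origin. For a neighborhood $U$ of it, let $S(U)$ be the set of starting points whose sequences stay in $U$ and converge to $0$. Write $\|g\|_k$ for the supremum of the absolute values of the partial derivatives of $g$ of orders $0,\dots,k$. "Smooth" means $C^\infty$, and "null" means of Lebesgue measure zero.

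**THEOREM 1.** *Let $k\ge2$ and $n\ge2k+3$. There is a nonsingular indefinite quadratic form $q$ on $\mathbb R^n$ such that for every $\varepsilon>0$ there exist*

(a) *a smooth $f$, equal to $-q$ near the origin, for which $S(U)$ contains a nonempty open set when $U$ is the unit ball;*

(b) *an $f\in C^k$, smooth away from the origin, for which $S(U)$ contains a nonempty open set for every neighborhood $U$ of the origin.*

*In both cases $f+q$ vanishes outside the unit ball, $\|f+q\|_k<\varepsilon$, the origin is the only stationary point, and the Hessian there is that of $-q$. The sequences from these open sets never reach the origin, and $f$ is strictly concave on every line they search.*

**THEOREM 2.** *Suppose that the Hessian of $f$ at the stationary point $0$ is nonsingular and has a positive eigenvalue, and that its negative eigenvalues have multiplicity at most $m$, where $m\ge1$. If $f\in C^{2m+2}$ near $0$, then $S(U)$ is null for some neighborhood $U$. In particular, $f\in C^{2n}$ suffices when $n\ge2$.*

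Let $k(n)$ be the least $k\ge2$ for which this local form of the conjecture holds for all $C^k$ functions of $n$ variables. The theorems give
$$\lfloor (n-1)/2\rfloor\le k(n)\le 2n\qquad(n\ge7).$$
By the strict concavity in Theorem 1, the examples apply equally when each step maximizes $f$ over the whole line. They also limit the heuristic, recommended in [2], of consulting the equation $dz/dt=\nabla f(z)$: its trajectories tend to our saddle only from a hypersurface.

The construction has two parts. Near an eigenvector belonging to an eigenvalue of high multiplicity, a $C^k$-small change of the function makes one step flatten an open set into a hypersurface. Each further derivative costs two variables. A second small change, much closer to the origin, then steers this hypersurface into the subspace from which the quadratic iteration converges.

*Proofs.* We work with $F=-f$ and descend, writing $T_Fz$ for the successor of $z$. Let $H$ be the Hessian of $F$ at $0$, and $q(z)=\frac12z\cdot Hz$. When $p\cdot Hp>0$, the minimum of $q$ on the line through $z$ with direction $p$ is at
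$$W(z,p)=z-\frac{p\cdot Hz}{p\cdot Hp}\,p .$$
For $z\ne0$ put $u=Hz/|Hz|$ and
$$a(z)=u\cdot Hu,\qquad v(z)=|Hu-a(z)u| .$$
Both functions are homogeneous of degree zero. Where $a(z)>0$ we have $T_qz=z-Hz/a(z)$.

For Theorem 1 let $m=n-3\ge2k$, and write $z=(X,P)$ with $X=(x_1,x_2,y)$ and $P=(s_1,\dots,s_m)$. Take
$$q=\tfrac12X\cdot KX+\tfrac12|P|^2,\qquad K=\lambda\,\mathrm{diag}(1,3,-1),\qquad\lambda=5^{-k}.$$
All our functions will be close enough to $q$ that $\|\nabla^2F-H\|<\lambda/2$ everywhere in the operator norm. Since $\nabla F(0)=0$, this gives $|\nabla F(z)|\ge\lambda|z|/2$, so there is no other stationary point. It also lets us identify successors. If $p=\nabla F(z)\neq0$ and $w=W(z,p)$, then
$$p\cdot Hp\ge\tfrac12\lambda|p|^2\ \text{ and }\ \nabla F(w)=Hw\quad\Longrightarrow\quad T_Fz=w .\tag{1}$$
Indeed $F$ is then strictly convex on the line, and its derivative along the line vanishes at $w$.

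The hyperplane $y=0$ is invariant under $T_q$. On it $q$ is positive definite, so the iterates of $T_q$ tend to $0$. If $z$ lies in it and $v(z)>0$, then $z'=T_qz\ne0$, and the unit gradient $u'$ at $z'$ satisfies $u'\perp u$ and $Hu=a(z)u-v(z)u'$. This gives Akaike's inequality [5]
$$v(z)=-u\cdot(Hu'-a(z')u')\le v(z').\tag{2}$$

Fix a parameter $\omega\in[0,\frac12]$, and define $X_*$ by
$$KX_*=\lambda\Big(\sqrt{(1+\omega)/2},\ \sqrt{(1-\omega)/2},\ 0\Big).$$
The vectors $X_*$, $KX_*$ and $e_y=(0,0,1)$ are independent. For a small $\delta>0$ put
$$w_0=(\delta X_*,0),\qquad p_0=\big(0,(\tfrac35,0,\dots,0,\tfrac45)\big),\qquad z_0=w_0+p_0 .$$
Then $W(z_0,p_0)=w_0$, $v(p_0)=0$, and $v(w_0)=v_*$, where $v_*=\lambda\sqrt{1-\omega^2}$.

The first lemma does the flattening up to order $k$.

**LEMMA 1.** *Given a ball $B$ about $p_0$ and $\varepsilon>0$, for every sufficiently small $\delta$ there are a smooth $F_1$ and a polynomial $\varphi(X,P)$ with the following properties. The function $F_1-q$ is supported in $B$, $\|F_1-q\|_k<\varepsilon$, and $\nabla F_1(z_0)=p_0$. Every term of $\varphi-s_1$ has degree at least two in $P$, and*
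$$\varphi\big(W(z,\nabla F_1(z))\big)=O(|z-z_0|^k).\tag{3}$$

*Proof.* We use the gradient $p=(\chi,\sigma_1,\dots,\sigma_m)$, $\chi\in\mathbb R^3$, as the independent variable. That is, we seek the Legendre transform of $F_1$ near $p_0$, in the form
$$G(p)=\tfrac12p\cdot H^{-1}p+h(p).$$
The advantage is that the successor $W(\nabla G(p),p)$ is affine in $h$. Denote its components by $X[h]$ and $s_i[h]$.

Put $\tau=\sigma_1^2+\dots+\sigma_m^2-1$. For $3\le d<m$, the $d+4$ functions
$$\chi,\quad\sigma_1-\tfrac35,\quad\sigma_2,\dots,\sigma_d,\quad\tau\tag{4}$$
vanish at $p_0$ and have independent differentials there. Let $\mathcal O_d$ be the ring of germs of analytic functions of these variables. Degrees and orders of vanishing will refer to them. Let $I=I_d$ be the ideal generated by the $d+1$ variables $\chi,\sigma_4,\dots,\sigma_d,\tau$.

Write $D=p\cdot Hp=1+\tau+\chi\cdot K\chi$. For $h\in\mathcal O_d$, with subscripts denoting partial derivatives in the variables (4), we have
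$$X[h]=K^{-1}\chi+h_\chi-t\chi,\qquad s_i[h]=h_{\sigma_i}+(1+2h_\tau-t)\sigma_i\quad(i\le d),\tag{5}$$
where
$$t=\Big(1+\tau+|\chi|^2+K\chi\cdot h_\chi+\sum_{i\le d}\sigma_ih_{\sigma_i}+2(1+\tau)h_\tau\Big)\Big/D .$$
These components therefore belong to $\mathcal O_d$.

Also $s_1[h]=VG$, where $V$ is differentiation in $p$-space along the vector $e_{\sigma_1}-\sigma_1Hp/D$. We have
$$V\chi=-\frac{\sigma_1K\chi}{D},\quad V\sigma_1=1-\frac{\sigma_1^2}{D},\quad V\sigma_i=-\frac{\sigma_1\sigma_i}{D}\ \ (i>1),\quad V\tau=\frac{2\sigma_1\,\chi\cdot K\chi}{D}.$$
Thus $V$ maps $I$ into $I$, and hence $I^2$ into $I^2$. At $p_0$ it equals $\frac{16}{25}\partial/\partial\sigma_1$ in the variables (4).

Put $c=\frac54\sqrt{1-\sigma_1^2}$, which equals $1$ at $p_0$. With $c^{-K}=\exp(-K\log c)$, define
$$b(\sigma_1,\sigma_2,\sigma_3)=\delta\,c^{-K}\Big(X_*+\frac{\sigma_2X_*+\sigma_3e_y}{c}\Big).$$
The three partial derivatives of $b$ at $p_0$ are $\frac{15}{16}\delta KX_*$, $\delta X_*$ and $\delta e_y$, which are independent. Modulo $I$ we have $Vc\equiv-\sigma_1c$ and $V(\sigma_2/c)\equiv V(\sigma_3/c)\equiv0$, so $Vb\equiv\sigma_1Kb$. Hence both
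$$V(\chi\cdot b)=\chi\cdot(Vb-\sigma_1Kb/D)\quad\text{and}\quad V(\tfrac12p\cdot H^{-1}p)=\sigma_1(\chi\cdot K\chi-|\chi|^2)/D$$
belong to $I^2$.

Call a pair $(h,\varphi)$ *admissible* for $d$ if

(i) $h-\chi\cdot b$ is a polynomial in the variables (4) belonging to $I^2$;

(ii) $\varphi-s_1$ is a polynomial in $X,s_1,\dots,s_d$ whose terms are at least quadratic in the $s_i$.

For such a pair, (5) and the preceding computation give
$$t\equiv1,\quad X[h]\equiv b,\quad s_i[h]\equiv0\pmod I,\qquad s_1[h]\in I^2 .\tag{6}$$
So the *residual* $\varphi(X[h],s_1[h],\dots,s_d[h])$ belongs to $I^2$, as does each of its homogeneous parts.

Any one homogeneous part $e$ of the residual, of degree $i\ge2$, can be removed by subtracting from $h$ the polynomial
$$\tfrac{25}{16}\int_{3/5}^{\sigma_1}e\,d\sigma_1 .\tag{7}$$
This polynomial lies in $I^2$ and has degree $i+1$. It changes the components (5) only in degrees $i$ and higher, so their linear parts are unaffected. Since $d\varphi=ds_1$ at $w_0$, it changes the residual by $-e$ plus terms of higher degree. The correction is as large as $e$, however, so we must first make $e$ small. The spare variables serve this purpose.

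We prove the following for $j=2,\dots,k$.

$(A_j)$ *There is a pair admissible for $d=2j-1$, with the coefficients of $h-\chi\cdot b$ as small as we please, whose residual has no terms of degree less than $j$, and for which the linear parts of $s_2[h],\dots,s_d[h]$ are independent.*

For $j=2$ take $h=\chi\cdot b$ and $\varphi=s_1$. The linear parts in question are $\delta X_*\cdot\chi$ and $\delta e_y\cdot\chi$.

Suppose $(h,\varphi)$ satisfies $(A_j)$, with $j<k$, and hold it fixed. Let $L_X,L_2,\dots,L_d$ be the linear parts of $X[h],s_2[h],\dots,s_d[h]$. By (6), the $d-1$ forms $L_2,\dots,L_d$ lie in the span of the $d+1$ generators of $I$. Complete them to a basis of that span by two forms $\ell_1,\ell_2$. Since $X[h]\equiv b$ and $b$ has nonsingular derivative, adjoining the three components of $L_X$ gives a basis of all linear forms in (4). The part of degree $j$ of the residual can therefore be written
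$$e=E(L_X,L_2,\dots,L_d,\ell_1,\ell_2),$$
with $E$ homogeneous of degree $j$. Because $e\in I^2$, every term of $E$ is at least quadratic in the last $d+1$ arguments.

Now bring in two new variables, which is possible as $d+2\le2k-1<m$. For small $\kappa>0$, replace $h$ by
$$h+\kappa(\sigma_{d+1}\ell_1+\sigma_{d+2}\ell_2).$$
With the same $\varphi$, this is admissible for $d+2$. The residual now has parts of size $O(\kappa)$ in degrees $2,\dots,j-1$, and the part $e+O(\kappa)$ in degree $j$. Remove the former, in order of increasing degree, by (7). All these corrections are $O(\kappa)$. We obtain $h'=h+O(\kappa)$ whose residual begins in degree $j$, with $e+O(\kappa)$.

The linear parts of $X[h'],s_2[h'],\dots,s_d[h']$ differ from $L_X,L_2,\dots,L_d$ by $O(\kappa)$. The factor $1+2h_\tau-t$ in (5) vanishes at $p_0$ for any admissible pair. Hence the linear parts of $s_{d+1}[h']$ and $s_{d+2}[h']$ are exactly $\kappa\ell_1$ and $\kappa\ell_2$. Set
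$$\varphi'=\varphi-E\big(X-\delta X_*,\ s_2,\dots,s_d,\ s_{d+1}/\kappa,\ s_{d+2}/\kappa\big).$$
The coefficients of $\varphi'$ may be large, but no bound on them is required. The pair $(h',\varphi')$ is admissible. Its residual has no terms below degree $j$, and its part of degree $j$ is only $O(\kappa)$.

One more correction (7), of size $O(\kappa)$, removes that part. For small $\kappa$ the linear parts of $s_2,\dots,s_d,s_{d+1}/\kappa,s_{d+2}/\kappa$ are independent, since they tend to $L_2,\dots,L_d,\ell_1,\ell_2$. This proves $(A_{j+1})$.

Take a pair satisfying $(A_k)$. We have $h(p_0)=0$ and $\nabla G(p_0)=z_0$. Since $b=O(\delta)$, we may arrange that the derivatives of $h$ at $p_0$ through order $k$ are $O(\delta)$. For small $\delta$ the map $\nabla G$ has a local inverse, which is the gradient of the Legendre transform $G^*$. The derivatives of $G^*-q$ at $z_0$ through order $k$ tend to zero with $\delta$.

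Multiply the Taylor polynomial of degree $k$ of $G^*-q$ at $z_0$ by a fixed cutoff function, supported in $B$ and equal to $1$ near $p_0$. Add the product to $q$ to obtain $F_1$. Relation (3) holds for $G^*$ by $(A_k)$, and it involves only derivatives at $z_0$ through order $k$. It therefore holds for $F_1$. ∎

The second lemma turns a relation such as (3) into an identity.

**LEMMA 2.** *Let $F$ be smooth, with $\nabla F(\bar z)=\bar p$. Let $\Theta(z,p)$ be smooth near $(\bar z,\bar p)$, with $\partial\Theta/\partial p\ne0$ there, and suppose that $\Theta(z,\nabla F(z))=O(|z-\bar z|^k)$. Given a ball $B$ about $\bar z$, there is a constant $C$ such that the following holds for all small $\eta>0$.*

*Let $\Theta'$ be smooth near $(\bar z,\bar p)$ and vanish at that point, and let its derivatives there of order less than $k$ be within $\eta$ of those of $\Theta$. Then there is a smooth $F'$, with $F'-F$ supported in $B$, such that $\|F'-F\|_k\le C\eta$, $\nabla F'(\bar z)=\bar p$, and $\Theta'(z,\nabla F'(z))=0$ near $\bar z$.*

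*Proof.* Choose coordinates with $\bar z=0$ and $\partial\Theta/\partial p_1\ne0$. Solve $\Theta=0$ and $\Theta'=0$ for $p_1$, obtaining functions $A$ and $A'$ of $(z,p_2,\dots,p_n)$. Their derivatives of order less than $k$ at the base point differ by $O(\eta)$. The noncharacteristic Cauchy problem
$$\partial_1\tilde F=A'(z,\partial_2\tilde F,\dots,\partial_n\tilde F),\qquad\tilde F=F\ \text{ on } z_1=0,$$
has a smooth solution near $0$ [6, §3.2], and $\nabla\tilde F(0)=\bar p$.

Differentiate the equation at most $k-1$ times. By induction on the number of differentiations in $z_1$, the derivatives of $\tilde F$ at $0$ through order $k$ are polynomials in derivatives of the data and derivatives of $A'$ of order less than $k$. The same formulas with $A$ give the derivatives of $F$, which satisfies its own equation up to $O(|z|^k)$. Thus $\tilde F-F=Q+R$, where $Q$ is a polynomial of degree at most $k$ with coefficients $O(\eta)$, and $R$ is smooth and $O(|z|^{k+1})$.

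Let $\zeta$ be a fixed cutoff function, supported in $B$ and equal to $1$ near $0$. Put $F'=F+\zeta(z)Q(z)+\zeta(z/r)R(z)$. The last term has $C^k$ norm $O(r)$, which is less than $\eta$ for small $r$. ∎

We can now build the example at a single scale.

**LEMMA 3.** *Given $\omega\in[0,\frac12]$, $\varepsilon>0$ and $0<\eta<v_*$, there are a smooth $g$, a nonempty open set $\Omega$ and an integer $J$ with the following properties. The support of $g$ is a compact subset of $\{0<|z|<2,\ v(z)<v_*+\eta\}$, and $\|g\|_k<\varepsilon$. The descent sequences of $q+g$ from $\Omega$ stay in $|z|<2$ and converge to $0$, and all their steps satisfy the hypotheses of (1). Their first $J$ terms are uniformly bounded away from $0$, and their later terms are nonzero and have $v>v_*-\eta$.*

*Proof.* Choose a closed ball $B$ about $p_0$, of radius less than $\frac14$, on which $v<v_*$. Apply Lemma 1 with $\varepsilon/3$ and $\delta<\frac14$.

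The derivative of $\varphi\circ W$ with respect to $\sigma_1$ at $(z_0,p_0)$ is $-16/25$. We may therefore apply Lemma 2 with $\Theta=\varphi\circ W$ and $\Theta'=(\varphi-\gamma y)\circ W$, for a small $\gamma>0$. It gives $F_2$, with $F_2-q$ supported in $B$, $\|F_2-q\|_k<2\varepsilon/3$ and $\nabla F_2(z_0)=p_0$. For all $z$ near $z_0$, the point $W(z,\nabla F_2(z))$ lies near $w_0$ on the hypersurface
$$\Sigma=\{\varphi=\gamma y\}.$$
From now on $\delta$, $\varphi$ and $\gamma$ are fixed.

Let $w_j=T_q^jw_0$. These points lie in the $(x_1,x_2)$-plane, where successive gradients are perpendicular. Hence $a(w_j)$ alternates between $\lambda(2-\omega)$ and $\lambda(2+\omega)$. Two steps with these values multiply $(x_1,x_2)$, $y$ and $P$ respectively by
$$\rho=\frac{1-\omega^2}{4-\omega^2},\qquad\mu=\frac{9-\omega^2}{4-\omega^2},\qquad\Lambda=\frac{(5^k-2)^2-\omega^2}{4-\omega^2}.$$
We have $\frac15\le\rho\le\frac14$, $1<\mu<3$ and $\Lambda>5^k$, so that
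$$\mu<\Lambda\rho^{k-2}.\tag{8}$$
Along this orbit, then, errors in $P$ grow much faster than errors in the unstable coordinate $y$.

The map $\Phi=\rho^{-1}T_q^2$ fixes $w_0$, and by homogeneity $T_q^{2N}=\rho^N\Phi^N$. On the plane, $\Phi$ multiplies each point by a function homogeneous of degree zero which equals $1$ at $w_0$. Its derivative on the plane is therefore unipotent. So $D\Phi(w_0)$ has the eigenvalues $1$, $\mu/\rho$ and $\Lambda/\rho$, and $\Phi$ is locally invertible.

Composition with $\Phi^{-1}$ is a linear operator on Taylor polynomials of degree less than $k$ at $w_0$. Its eigenvalues are products of eigenvalues of $D\Phi(w_0)^{-1}$, and so have modulus at most $1$. Hence, for any fixed smooth $\psi$, the derivatives of $\psi\circ\Phi^{-N}$ at $w_0$ of order less than $k$ grow at most polynomially in $N$.

Since $T_q$ multiplies $y$ and $P$ by scalar functions, there are smooth $\alpha,\beta$ vanishing at $w_0$ with
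$$y\circ\Phi^{-1}=(\rho/\mu)e^{\alpha}y,\qquad P\circ\Phi^{-1}=(\rho/\Lambda)e^{\beta}P .$$
Write $\varphi=\sum_i s_i\varphi_i$ with polynomials $\varphi_i$. Near $w_0$ the set $\Phi^N(\Sigma)$ is given by $y=\psi_N(z)$, where
$$\psi_N=\frac1\gamma\Big(\frac\mu\Lambda\Big)^N\exp\Big(\sum_{l=0}^{N-1}(\beta-\alpha)\circ\Phi^{-l}\Big)\sum_is_i\,(\varphi_i\circ\Phi^{-N}).$$
Thus $\psi_N(w_0)=0$, and the derivatives of $\psi_N$ at $w_0$ of order less than $k$ are $O(N^C(\mu/\Lambda)^N)$ for some $C$.

We have $T_q(w_1/\rho)=w_0$, so $q(w_1)<q(w_0)<q(w_1/\rho)$. Choose a closed ball $B'\subset\{0<|z|<\frac12\}$ about $w_0$ on which
$$q(w_1)<q<q(w_1/\rho),\qquad v<v_*+\eta .\tag{9}$$
Apply Lemma 2 to the function $q$ at $w_0$, with the ball $B'$ and
$$\Theta(z,p)=y(W(z,p))-\Big(1+\frac{\lambda}{a(z)}\Big)y,\qquad\Theta'=\Theta+\Big(1+\frac{\lambda}{a(z)}\Big)\psi_N(z).$$
Here $\Theta(z,Hz)=0$ identically, and the derivative of $\Theta$ in the $y$-component of $p$ is $-1/a(w_0)\ne0$. For large $N$ we obtain $g_N$, supported in $B'$, with $\nabla g_N(w_0)=0$ and $\|g_N\|_k=O(N^C(\mu/\Lambda)^N)$. For $z\in\Phi^N(\Sigma)$ near $w_0$, the point $W(z,Hz+\nabla g_N(z))$ has $y=0$.

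Put
$$g(z)=F_2(z)-q(z)+\rho^{2N}g_N(z/\rho^N).$$
The last term has $C^k$ norm at most $\rho^{-N(k-2)}\|g_N\|_k$, which tends to zero by (8). Fix $N$ making it less than $\varepsilon/3$.

The support of $g$ lies in $B\cup\rho^NB'$. By (9), the only $w_j$ in this set is $w_{2N}$, where $\nabla g=0$. By (1), the descent sequence from $z_0$ is therefore $z_0,w_0,w_1,\dots$.

Now start in a small enough neighborhood $\Omega$ of $z_0$. By continuity (1) applies to the first $2N+2$ steps. The first lands on $\Sigma$. The next $2N$ are steps of $T_q$ and end on $\rho^N\Phi^N(\Sigma)$. The following one lands in the hyperplane $y=0$, close to $w_{2N+1}$.

By (2) and $w_2=\rho w_0$, all the $w_j$ have $v=v_*$. We may thus suppose that at the landing point $v>v_*-\eta$, and that $q$ is less than its minimum on $\rho^NB'$. The iterates of $T_q$ from there stay in $y=0$, decrease $q$, and tend to $0$. By (2) they are nonzero and keep $v>v_*-\eta$. They miss $\rho^NB'$ because $q$ decreases. They miss $B$ because $y=0$ and $q\le q(w_0)$ imply $|z|^2\le3\delta^2<\frac14$. By (1) they form the rest of the descent sequence. ∎

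To finish Theorem 1, take a strictly increasing sequence $\omega_i$ in $[0,\frac12]$. The numbers $v_i=\lambda\sqrt{1-\omega_i^2}$ decrease. Choose $\eta_i>0$ so that the intervals $[v_i-\eta_i,v_i+\eta_i]$ are disjoint and do not contain $0$.

Start with $R_1=\frac12$. Given $R_i$, apply Lemma 3 with $\omega_i$, $\eta_i$ and the tolerance $2^{-i}\varepsilon R_i^{k-2}$, and put $g^{(i)}(z)=R_i^2g(z/R_i)$. Then $\|g^{(i)}\|_k<2^{-i}\varepsilon$. Multiplying the sequences of the lemma by $R_i$ gives descent sequences of $q+g^{(i)}$, which we call the $i$th family. Choose $R_{i+1}<R_i/2$ so that the ball $|z|\le2R_{i+1}$ misses both the support of $g^{(i)}$ and the first $J$ terms of the sequences of this family.

The function $F=q+g^{(1)}$ proves (a). For (b) take
$$F=q+\sum_ig^{(i)}.$$
The series converges in $C^k$ and is locally finite away from $0$. Each term vanishes near $0$, so the gradient and Hessian of $F$ at $0$ are those of $q$.

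A sequence of the $i$th family stays in $|z|<2R_i$, and so misses the supports of the $g^{(l)}$ with $l<i$. It also misses those with $l>i$: its early terms are too far from the origin, and its later terms have $v>v_i-\eta_i>v_l+\eta_l$. By (1) it is a descent sequence of $F$, and $F$ is strictly convex on every line it searches. Since $R_i\to0$, Theorem 1 is proved.

We turn to Theorem 2, where $H$ is nonsingular and has a negative eigenvalue. Let $F(0)=0$. If $H$ is negative definite, then $S(U)=\{0\}$ for small $U$, so assume that $H$ is indefinite. Let $U$ be a small ball. The positive constants $c,C$ below may change from line to line, and remain valid when $U$ is shrunk.

Let $\{z_j\}$ be a descent sequence in $U$ tending to $0$, with step parameters $t_j$. Put $r_j=|z_j|$ and $g_j=\nabla F(z_j)$, so that $cr_j\le|g_j|\le Cr_j$. If $A$ bounds the Hessian on $U$, a Curry step has $t_j\ge1/A$ and decreases $F$ by at least $|g_j|^2/2A$ [2, (1)]. Since $F(z_j)$ decreases to $0$,
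$$cr_j^2\le F(z_j)-F(z_{j+1})\le F(z_j)\le Cr_j^2 .$$
Hence $r_{j+i}\le C\theta^ir_j$ for a fixed $\theta<1$. From $t_j|g_j|=|z_{j+1}-z_j|\le Cr_j$ we also get $t_j\le C$ whenever $z_j\ne0$.

For such $j$ put $u_j=g_j/|g_j|$, $a_j=1/t_j$ and $v_j=a_j|g_{j+1}|/|g_j|$. Taylor's formula gives
$$Hu_j=a_ju_j-v_ju_{j+1}+O(r_j),\qquad u_j\cdot u_{j+1}=0,\tag{10}$$
the term in $u_{j+1}$ being absent if $z_{j+1}=0$. Thus $a(z_j)=a_j+O(r_j)\ge2c_0$ for a fixed $c_0>0$. In particular all nonzero terms lie in the cone $\Gamma=\{z\ne0:a(z)\ge c_0\}$.

As $r\to0$, the functions $F_r(z)=F(rz)/r^2$ tend to $q$ in $C^{2m+2}$ on bounded sets. For $z$ in a compact subset of $\{a>0\}$ and small $r$, the function $F_r$ is strictly convex along the search ray for $0\le t\le2/a(z)$, with a nondegenerate minimum inside this range. By the implicit function theorem its step parameter tends to $1/a$, and $T_{F_r}$ tends to $T_q$, in $C^{2m+1}$ on that subset. Moreover $T_F(rz)=rT_{F_r}(z)$.

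We first show that no flattening is possible in $\Gamma\cap U$. With $g=Hz$ and $\mathbf 1$ the identity matrix, differentiation gives
$$DT_q(z)=\Big(\mathbf 1-\frac{2g(Hg)^T}{g\cdot Hg}\Big)\Big(\mathbf 1-\frac H{a(z)}\Big).\tag{11}$$
So $\det DT_q=-\det(\mathbf 1-H/a)$. Through any $z\in\Gamma$ there is a line on which $a-a(z)$ vanishes to order at most two. Indeed $\nabla a(z)\ne0$ unless $z$ is an eigenvector, and in that case we move along an eigenvector for a different eigenvalue. The positive eigenvalues of $H$ have multiplicity at most $m$, so some derivative of $\det DT_q$ of order at most $2m$ is nonzero at $z$.

By compactness and rescaling, the same holds for $\det DT_F$ throughout $\Gamma\cap U$ when $U$ is small. Each zero of this determinant is then a regular zero of one of its derivatives of order $0,\dots,2m-1$. Its zeros therefore lie in finitely many $C^1$ hypersurfaces, and elsewhere $T_F$ is a local diffeomorphism. It follows that *the preimage in $\Gamma\cap U$ of a null set is null.*

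It remains to find one null set which every convergent sequence meets. We include $0$ in it, and consider sequences that never reach $0$. From (10) and the symmetry of $H$,
$$v_{j+1}\,u_j\cdot u_{j+2}=v_j+O(r_j).\tag{12}$$
Thus $v_{j+1}\ge v_j-Cr_j$. The $v_j$ are bounded and the $r_j$ summable, so $v_j$ has a limit $\bar v$. Fix a unit vector $e$ with $He=-\beta e$, $\beta>0$.

*Suppose $\bar v=0$.* Then $v_j\le C\sum_{i\ge j}r_i\le Cr_j$. Hence $r_{j+1}\le Cr_j^2$ and $r_j\le r_0(Cr_0)^j$. The numbers $y_j=e\cdot z_j$ satisfy
$$y_{j+1}=(1+\beta t_j)y_j-t_j\,e\cdot(\nabla F(z_j)-Hz_j).\tag{13}$$
So $|y_j|\le|y_{j+1}|+Cr_j^2$, and summation gives $|y_j|\le Cr_j^2$.

Take a second such sequence, marked by primes, and put $d_j=|z_j-z_j'|$ and $R_j=\max(r_j,r_j')$. We have $|t_j-t_j'|\le Cd_j/R_j$. If $d_j/R_j$ is small, this holds because the segment joining the two points lies in $\Gamma$, where the step parameter has gradient $O(1/|z|)$. Otherwise it holds because $t_j$ and $t_j'$ are bounded. Consequently $d_{j+1}\le Cd_j$, and subtracting the two relations (13) gives
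$$|y_j-y_j'|\le|y_{j+1}-y_{j+1}'|+CR_jd_j .$$
Summing, we find $|y_0-y_0'|\le CR_0d_0\sum_j(CR_0)^j\le d_0/2$ when $U$ is small. The starting points of all these sequences lie on one Lipschitz graph over $e^\perp$, which is null.

*Suppose $\bar v>0$.* By (12), $u_{j+2}-u_j\to0$. By (10), any limit point $(u,\bar a,\bar a')$ of $(u_{2j},a_{2j},a_{2j+1})$ satisfies
$$(H-\bar a')(H-\bar a)u=\bar v^2u,\qquad\bar a=u\cdot Hu,\qquad|(H-\bar a)u|=\bar v .$$
So $u$ has components in exactly two eigenspaces, with eigenvalues $\nu,\nu'$ say. Their squared lengths $\pi,1-\pi$ satisfy $\pi(1-\pi)(\nu-\nu')^2=\bar v^2$. The list of lengths of the eigenspace components of $u_{2j}$ thus has finitely many limit points. Its successive differences tend to zero, so it converges.

By (10), each of the two surviving components of $u_{2j+2}$ is a scalar multiple of the corresponding component of $u_{2j}$, up to $O(r_{2j})$. The scalar tends to $1$. The directions of these components therefore change by summable amounts, and $u_{2j}$ converges to a single $u$. Then $a_{2j}\to\bar a$ and $a_{2j+1}\to\bar a'$ as well. For either surviving eigenvalue,
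$$(1-\nu/\bar a)(1-\nu/\bar a')=\bar v^2/(\bar a\bar a')=\lim|g_{2j+2}|/|g_{2j}|\le1 .$$
Both eigenvalues are therefore positive, and $u\perp e$.

The direction of $z_{2j}$ tends to that of $z^*=H^{-1}u$. The point $T_qz^*$ is nonzero, orthogonal to $e$, and has $a(T_qz^*)=\bar a'>0$. By (11), the matrix $M=D(T_q^2)(z^*)$ has $e$ as an eigenvector, with eigenvalue $(1+\beta/\bar a)(1+\beta/\bar a')>1$.

Split $\mathbb R^n=E_1\oplus E_2$ invariantly under $M$, where $E_2\ne0$ corresponds to the eigenvalues of modulus greater than $1$. Choose norms in which $M$ stretches $E_1$ by at most $\kappa_1$ and $E_2$ by at least $\kappa_2$, with $1<\kappa_1<\kappa_2$. Let $Q$ be the intersection of a narrow open circular cone containing $z^*$ with a small ball about $0$. It is convex, and by rescaling we can make $D(T_F^2)$ as close to $M$ on $Q$ as we wish.

Suppose that the difference of two distinct points of $Q$ has an $E_2$-component at least as large as its $E_1$-component. Then the same is true of their images under $T_F^2$, and the $E_2$-component has grown by at least a fixed factor greater than $1$. As $Q$ is bounded, the two orbits cannot both stay in it. The points whose orbits under $T_F^2$ stay in $Q$ thus lie on a Lipschitz graph over $E_1$. They form a null set, which contains $z_{2j}$ for large $j$.

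We may choose $Q$ with a rational axis vector, aperture and radius, so only countably many of these null sets are needed. Together with $\{0\}$ and the graph of the first case, they form a null set met by every sequence from $S(U)$. Its successive preimages in $\Gamma\cap U$ are null, and Theorem 2 is proved.

Several other works bear on these results. For small constant steps, Lee, Simchowitz, Jordan and Recht [7] proved avoidance of strict saddles for $C^2$ functions with Lipschitz gradient, in every dimension; see also [8]. Their theorem covers the functions of Theorem 1, so the failure there is due to the line search. Muşat and Boumal have extended avoidance to a modified Armijo rule [4] and to prescribed varying steps [9]. The plan of the proof of Theorem 2, a null set near the saddle followed by a study of its preimages, comes from these papers. The treatment of the case $\bar v>0$ adapts Akaike's analysis of positive definite quadratics [5].

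Flattening an open set is also the mechanism of the example in [4], which is the closest I know to Theorem 1. That function has Hessians of different signatures near the saddle and in the flattened region, and is exactly quadratic near the saddle, so it leaves the local question untouched. Turning a direction by small perturbations along a long orbit, as in Lemma 3, is a familiar device of smooth dynamics (see, e.g., [10]). Bolte and Pauwels [11] give $C^k$ examples of a different failure of exact search, namely nonconvergence on a convex function.

Theorem 2 shows that the multiple eigenvalue in our examples is unavoidable for large $k$, since four derivatives suffice when the eigenvalues are simple. The open sets constructed are very small, and I do not claim that they survive a further perturbation of $f$. I have not determined the exact value of $k(n)$; the two bounds differ asymptotically by a factor of four.
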